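\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Dreg}{\Delta_{\rm reg}}
\newcommand{\DHad}{\Delta_{\rm Hadamard}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{A Short Proof and a Correction of the SparseReg Error Bound\\ in Distributed Mean Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In collaborative compression, clients holding similar vectors share the work of describing their mean to a server. Vardhan and Mazumdar do this by assigning each client one level of a sparse regression code. Their main theorem bounds the squared error of this scheme, SparseReg, through a second-moment expansion and a distortion theorem of Venkataramanan, Sarkar and Tatikonda. In this paper, we replace each of these ingredients by a one-paragraph argument. The variance comes from pairwise independence, and the bias from the convexity of a ball. The theorem is false as printed: an equality should be an inequality, the bias bound is too small, and the bound in terms of the largest client deviation does not hold. We give counterexamples to these three clauses and prove a corrected theorem under the original hypotheses, with an exact formula for the variance. Its proof uses no outside results.
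\end{abstract}

\section{Introduction}

We consider $m\ge2$ clients holding vectors $g_1,\dots,g_m\in\R^d$, and a server that must approximate
\[
g\triangleq\frac1m\sum_{i\in[m]}g_i
\]
from one short message per client. This task is known as \emph{distributed mean estimation}. When the vectors are similar, compressing them separately spends most of the communication on repeated information.

\citet{VM} avoid the repetition with a code that has $m$ levels of increasing precision. A random permutation gives one level to each client, and the server adds up the $m$ pieces. Their main result (Theorem~3 of their paper) analyzes this idea for sparse regression codes. It bounds the squared error by a bias term $\Lambda$, whose leading part decays exponentially in $m$, plus a dissimilarity term $\Dreg$. We give a short, self-contained proof of this guarantee, after correcting its statement.

\paragraph{Notation.} We write $[m]=\{1,\dots,m\}$ and $x_+=\max\{x,0\}$. The norm $\norm{\cdot}$ is Euclidean, $e_j$ is the $j$th basis vector, and $g^{(p)}$ is coordinate $p$ of $g$. The rows of a matrix $A$ are $A_j$. Logarithms are natural, and $\Pi_m$ is the law of a uniform permutation of $[m]$.

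\paragraph{Our contributions.} Table~\ref{tab:results} compares the four printed clauses with what we prove.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Printed clause & Status & This paper\\
\midrule
\eqref{P1} error $=$ squared bias $+\ \Dreg$ & false as an equality & exact identity, which gives ``$\le$''\\
\eqref{P2} squared bias $\le\Lambda$ & false & proved with a corrected $\Lambda^\star$\\
\eqref{P3} upper bound on $\Dreg$ & true & proved as printed\\
\eqref{P4} error $\le\Lambda+\Delta_{2,\max}$ & false & refuted even with $\Lambda^\star$\\
\bottomrule
\end{tabular}
\caption{\small The clauses of \citet[Theorem~3]{VM}, stated in full in Section~\ref{sec:sparse}.}
\label{tab:results}
\end{table}

\begin{enumerate}
\item \textbf{(Variance)} Suppose that, with probability $1/m$, all levels go to a single random client. The owners of the levels then become pairwise independent, so variances add. This gives the exact variance of SparseReg with no cross terms to compute.
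\item \textbf{(Bias)} At each level, a ball around the selected word contains both ends of a segment, and the residual lies near that segment. The imperfections of the levels therefore add up without being amplified. The argument needs no smallness or asymptotic assumption.
\item \textbf{(Counterexamples)} We show that the three false clauses cannot be kept, even for arbitrarily small cover parameters. We also correct the guarantee for the companion scheme HadamardMultiDim.
\end{enumerate}

\paragraph{Organization.} Earlier work is discussed next. Section~\ref{sec:sparse} states the main theorem, Section~\ref{sec:had} treats HadamardMultiDim, and Section~\ref{sec:limits} gives the counterexamples. The whole proof of the main theorem is in Appendix~\ref{app:main}.

\subsection{Related Works}

\textbf{Collaborative Compressors.} \citet{Suresh} formulated mean estimation for arbitrary client vectors under a communication budget, and \citet{PermK} used a shared permutation to divide coordinates among clients. The two schemes studied here, the notion of a cover, and the split of the error into bias and variance are due to \citet{VM}. We do not treat their other two schemes, NoisySign and OneBit.

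\textbf{Sparse Regression Codes.} The greedy encoder and its coefficients come from \citet{VST}. Their Theorem~1, which Vardhan and Mazumdar invoke for the bias, is proved by tracking the relative deviation of the residual from its nominal size. It requires a small total deviation and sufficiently large code parameters. The closest work to our bias argument is \citet{RV}. They observe that a greedy step is $1$-Lipschitz in the norm of the residual, and combine this with rotational invariance and concentration to analyze Gaussian matrices. Lemma~\ref{lem:res} uses the same Lipschitz property. We pair it with convexity, which handles a fixed matrix and all inputs in a ball at once.

\textbf{Permutation Sums.} The variance of a sum along a random permutation is classical \citep{Hoeffding}, and Lemma~\ref{lem:var} is a vector form of that formula. The mixture of bijections and constant maps that we use to derive it is a familiar device from hashing \citep{CW}. For example, over a field with $m$ elements, a random map $k\mapsto\alpha k+\beta$ has pairwise independent values. It is constant with probability $1/m$ and bijective otherwise.

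\section{Dependence on $m$}
\label{sec:m}

\subsection{SparseReg}
\label{sec:sparse}

\begin{assumption}[Norm Ball]\label{as:ball}
Every client has $\norm{g_i}\le B$.
\end{assumption}

The scheme uses a matrix $A\in\R^{mL\times d}$, divided into $m$ blocks of $L$ consecutive rows. Set
\[
a=\frac{2\log L}{d},\qquad R=\frac{m\log L}{d}=\frac{ma}{2},\qquad t_k=B(1-a)^{k/2},\qquad c_k=t_{k-1}\sqrt{a/d}.
\]
The $c_k$ are the original coefficients. They are real only when $a\le1$, which we assume throughout. One should think of $t_k$ as the nominal size of the residual after $k$ levels.

\begin{algorithm}[h]
\caption{SparseReg \citep{VM}}
\label{alg}
\begin{algorithmic}
\STATE \underline{\texttt{Init()}}: share $A$ and $\rho\sim\Pi_m$.
\STATE \underline{\texttt{Encode($g_i$)}}: set $r_0\gets g_i$.
\FOR{$k\in[m]$}
\STATE $\tilde b_{i,k}\gets\arg\max_{j\in[L]}\ip{A_{(k-1)L+j}}{r_{k-1}}$, with ties broken by a fixed rule
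\STATE $w_{i,k}\gets c_kA_{(k-1)L+\tilde b_{i,k}}$ and $r_k\gets r_{k-1}-w_{i,k}$
\ENDFOR
\STATE Send $\tilde b_{i,\rho(i)}$. (Later levels are needed only in the analysis.)
\STATE \underline{\texttt{Decode}}: output $\tilde g=\sum_{i}w_{i,\rho(i)}$.
\end{algorithmic}
\end{algorithm}

The words $w_{i,k}$ of Algorithm~\ref{alg} do not depend on $\rho$. In terms of them, define
\begin{equation}\label{eq:defs}
\hat g_i=\sum_k w_{i,k},\quad \bar g=\frac1m\sum_i\hat g_i,\quad V=\frac1m\sum_i\norm{\hat g_i-\bar g}^2,\quad \Dreg=\frac1{m^2}\sum_{i\ne j}\sum_k\norm{w_{i,k}-w_{j,k}}^2,
\end{equation}
where $(i,j)$ runs over ordered pairs.

\begin{definition}[Cover; \citealp{VM}]\label{def:cover}
Let $\delta_1,\delta_2\in(0,1)$ and $\Gamma>0$. We call $A$ a $(\delta_1,\delta_2,\Gamma)$-Cover if there are reals $\gamma_k,\epsilon_k$ with $\frac1m\sum_k|\gamma_k|\le\delta_1$ and $\frac1m\sum_k|\epsilon_k|\le\delta_2$ such that, within each block $k$:
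\begin{enumerate}
\item[(i)] every row has norm at most $\sqrt d\,(1+\gamma_k)$;
\item[(ii)] every unit vector has inner product at least $\sqrt{2\log L}\,(1+\epsilon_k)$ with some row;
\item[(iii)] any two rows are at distance at most $\Gamma$.
\end{enumerate}
\end{definition}

The printed theorem asserts \eqref{P1} for every matrix and \eqref{P2}--\eqref{P4} for every cover:
\begin{align}
\E\norm{\tilde g-g}^2&=\norm{\bar g-g}^2+\Dreg,\tag{P1}\label{P1}\\
\norm{\bar g-g}^2&\le\Lambda\equiv B^2\bigl(1+5a\,e^{R}(\delta_1+\delta_2)\bigr)^2(1-a)^m,\tag{P2}\label{P2}\\
\Dreg&\le\frac{2B^2\Gamma^2\log L}{d^2m^2}\sum_{i\ne j}\sum_k(1-a)^{k-1}\mathbf 1(\tilde b_{i,k}\ne\tilde b_{j,k}),\tag{P3}\label{P3}\\
\E\norm{\tilde g-g}^2&\le\Lambda+\Delta_{2,\max},\qquad \Delta_{2,\max}\equiv\max_i\norm{g_i-g}^2.\tag{P4}\label{P4}
\end{align}
Only \eqref{P3} holds as written. The corrected statement below has the same hypotheses.

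\begin{theorem}[SparseReg Error]\label{thm:main}
Under Assumption~\ref{as:ball}, for every $A\in\R^{mL\times d}$,
\begin{equation}\label{eq:exact}
\E\norm{\tilde g-g}^2=\norm{\bar g-g}^2+\frac{m}{2(m-1)}\Dreg-\frac{V}{m-1}\;\le\;\norm{\bar g-g}^2+\Dreg.
\end{equation}
If $A$ is a $(\delta_1,\delta_2,\Gamma)$-Cover, then \eqref{P3} holds and
\begin{equation}\label{eq:bias}
\norm{\bar g-g}^2\le\Lambda^\star\equiv\Bigl(t_m+\sum_{k=1}^m t_{k-1}\theta_k\Bigr)^2,
\end{equation}
where $\theta_k=\sqrt2\,a\eta_k+(\sqrt a-\sqrt{1-a})_+$ and $\eta_k=|\epsilon_k|+|\gamma_k|+\gamma_k^2/2$. In particular, $\E\norm{\tilde g-g}^2\le\Lambda^\star+\Dreg$.
\end{theorem}

The second term of $\theta_k$ vanishes when $a\le\frac12$, that is, when a block has at most $e^{d/4}$ rows. In that range $\Lambda^\star$ has simple upper bounds.

\begin{corollary}[Growth of $\Lambda^\star$ with $m$]\label{cor:growth}
Suppose $a\le\frac12$ and all $|\gamma_k|\le1$. Then
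\begin{equation}\label{eq:closed}
\Lambda^\star\le B^2\bigl(1+5R\,e^R(\delta_1+\delta_2)\bigr)^2e^{-2R}.
\end{equation}
If $|\gamma_k|\le\delta_1$ and $|\epsilon_k|\le\delta_2$ at every level, then also
\begin{equation}\label{eq:uniform}
\Lambda^\star\le B^2\bigl(e^{-R}+5(\delta_1+\delta_2)\bigr)^2.
\end{equation}
If $\sum_k|\gamma_k|\le\delta_1$, $\sum_k|\epsilon_k|\le\delta_2$ and $ma^2\le1$, then $\Lambda^\star\le\Lambda$, so \eqref{P2} holds as printed.
\end{corollary}

The right side of \eqref{eq:closed} is exactly the distortion level in \citet[Theorem~1, with $\delta_0=0$]{VST}, the result from which \eqref{P2} was taken. The printed $\Lambda$ has $5a$ in place of $5R$, which loses a factor $m/2$, and $(1-a)^m$ in place of $e^{-2R}$. Bound \eqref{eq:uniform} gives the behavior described in \citet[Remark~2]{VM}: exponential decay in $m$, down to a floor that does not depend on $m$. The proofs are in Appendices~\ref{app:main} and~\ref{app:cor}.

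\subsection{HadamardMultiDim}
\label{sec:had}

This scheme assumes $\norm{g_i}_\infty\le B$ and runs a binary search in each coordinate. It is Algorithm~\ref{alg} with
\[
\tilde b_{i,k}=\operatorname{sign}(r_{k-1})\in\{\pm1\}^d,\qquad w_{i,k}=B2^{-k}\,\tilde b_{i,k},\qquad \operatorname{sign}(0)=1.
\]
We have made two repairs to the printed algorithm. Ties are broken consistently, and the weights are halved, since the printed weights $B2^{1-k}$ reconstruct twice the input. We keep the original dissimilarity,
\[
\DHad^2=\max_{p\in[d]}\frac1{m^2}\sum_{i\ne j}\sum_k\Bigl(B2^{1-k}\bigl(\tilde b^{(p)}_{i,k}-\tilde b^{(p)}_{j,k}\bigr)\Bigr)^2.
\]

\begin{theorem}[HadamardMultiDim Error]\label{thm:had}
If $\norm{g_i}_\infty\le B$ for all $i$, then
\[
\max_{p\in[d]}\E|\tilde g^{(p)}-g^{(p)}|\le\frac{B}{2^m}+\frac12\DHad,\qquad
\E\norm{\tilde g-g}_\infty\le\frac B{2^m}+\frac{\sqrt d}2\DHad.
\]
\end{theorem}

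The proof is in Appendix~\ref{app:had}. Theorem~2 of \citet{VM} claims the bound $B2^{1-m}+\min\{\DHad,\Delta_{\infty,\max}\}$ for $\E\norm{\tilde g-g}_\infty$, where $\Delta_{\infty,\max}=\max_i\norm{g_i-g}_\infty$. We show below that both branches of this minimum fail.

\subsection{Limits of SparseReg and HadamardMultiDim}
\label{sec:limits}

By \eqref{eq:exact}, the equality \eqref{P1} fails whenever $m\ge3$ and $\Dreg>0$.

One small example refutes both \eqref{P2} and \eqref{P4}. Take $d=16$ and $L=32$, and let every block consist of $\pm e_1,\dots,\pm e_{16}$. Every unit vector has inner product at least $\frac14>0.09\sqrt{2\log32}$ with some row. So $A$ is a $(\delta_1,0.91,2)$-Cover for any $\delta_1$, with $\gamma_k=0$ and $\epsilon_k=-0.91$. Since $\sum_kt_{k-1}\le B/(1-\sqrt{1-a})\le2B/a$, both $\tilde g$ and $\bar g$ have norm at most
\[
\sum_kc_k\le\frac{2B}{\sqrt{2\log 32}}<0.76B.
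\]
If every client holds $Be_1$, both are farther than $0.24B$ from $g$, for every $m$. Yet $\Delta_{2,\max}=0$, and $\Lambda\to0$ as $m\to\infty$ because $(1-a)e^a<1$. The limit is still $0$ with $5R$ in place of $5a$, so the factor $(1-a)^m$ has to change as well.

The failures persist for arbitrarily small $\delta_1,\delta_2$.

\begin{proposition}[Counterexamples]\label{prop}
Fix $\delta\in(0,1)$ and $R_0>0$. There is a sequence of parameters $(d,L,m)$ with $a\to0$ and $R\to R_0$ along which each of the following occurs, for suitable $(\delta,\delta,\Gamma)$-Covers and clients satisfying Assumption~\ref{as:ball}. Here $\Gamma$ may vary along the sequence.
\begin{enumerate}
\item[(a)] All $\gamma_k=0$ and $\liminf\norm{\bar g-g}\ge Be^{-R_0}(1+\delta R_0/2)$, whereas $\sqrt\Lambda\to Be^{-R_0}$.
\item[(b)] All $\gamma_k=0$, all $|\epsilon_k|\le\delta$ and $\Delta_{2,\max}\to0$, but $\E\norm{\tilde g-g}^2\to B^2(1-e^{-2R_0})$.
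\item[(c)] Only $\gamma_m$ is nonzero among the $\gamma_k$, and $\norm{\bar g-g}\to\infty$.
\end{enumerate}
\end{proposition}

Part (a) shows that the coefficient $5R$ in \eqref{eq:closed} has the right order for $R\le1$. Part (b) shows that correcting $\Lambda$ does not save \eqref{P4}. For $R_0=3$ and $\delta=0.01$, the error eventually exceeds $0.99B^2$, while \eqref{eq:uniform} gives $\Lambda^\star+\Delta_{2,\max}<0.03B^2$. Part (c) shows that a bias bound of the form \eqref{eq:closed} needs some restriction on the individual $\gamma_k$. The proof is in Appendix~\ref{app:prop}.

For HadamardMultiDim, first take $d=m$, and let $g_i$ equal $-B$ in coordinate $i$ and $B$ elsewhere. If client $i$ receives level $1$, then $\tilde g^{(i)}=-B2^{-m}$ while $g^{(i)}=B(1-2/m)$. So the $\ell_\infty$ error is always at least $B(1-2/m)$, although $\DHad^2\le32B^2/(3m)$. A factor of order $\sqrt d$ in Theorem~\ref{thm:had} is therefore necessary.

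Next take $d=1$, an even $m\ge4$, and $0<\tau<B2^{-m}$. Give $\tau$ to half of the clients and $-\tau$ to the rest. Their bits are $(+,-,-,\dots)$ and $(-,+,+,\dots)$. With probability at least $\frac12$, levels $1$ and $2$ go to different halves, and then $|\tilde g|\ge B/2$. Hence $\E|\tilde g-g|\ge B/4>B2^{1-m}+\Delta_{\infty,\max}$.

\section{Conclusion}

The guarantee $\E\norm{\tilde g-g}^2\le\Lambda^\star+\Dreg$ follows from pairwise independence, convexity and the triangle inequality. The term $\Dreg$ measures disagreement between encodings. It cannot be replaced by the distance between the vectors, because nearly equal vectors can have opposite encodings at every level. A guarantee like \eqref{P4} would need a different scheme or stronger hypotheses.

\appendix
\section{Proofs for Section~\ref{sec:m}}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{lemma}[Variance]\label{lem:var}
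For arbitrary vectors $w_{i,k}$, let $\tilde g=\sum_iw_{i,\rho(i)}$ with $\rho\sim\Pi_m$, and use the notation \eqref{eq:defs}. Then
\[
\Bigl(1-\frac1m\Bigr)\E\norm{\tilde g-\bar g}^2+\frac1m\,V=\frac12\Dreg .
\]
\end{lemma}

\begin{proof}
Draw a map $h$ from levels to clients. With probability $1-1/m$ it is a uniform bijection, and otherwise it is constant with a uniform value. For $k\ne l$, the pair $(h(k),h(l))$ takes each diagonal value with probability $\frac1m\cdot\frac1m$, and each other value with probability $\frac{m-1}{m}\cdot\frac1{m(m-1)}$. Both equal $1/m^2$, so the $h(k)$ are uniform and pairwise independent. Hence $X=\sum_kw_{h(k),k}$ has mean $\bar g$, and the variances of its terms add:
\[
\E\norm{X-\bar g}^2=\sum_k\frac1{2m^2}\sum_{i,j}\norm{w_{i,k}-w_{j,k}}^2=\frac12\Dreg.
\]
Given that $h$ is a bijection, $X$ is distributed as $\tilde g$. Given $h\equiv i$, it equals $\hat g_i$. Splitting the expectation over these cases gives the claim.
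\end{proof}

\begin{lemma}[Residual]\label{lem:res}
Let $A$ be a cover and put $D_k=\sum_{j\le k}t_{j-1}\theta_j$. Under Assumption~\ref{as:ball}, the residuals of every client satisfy $\norm{r_k}\le t_k+D_k$ for $0\le k\le m$.
\end{lemma}

\begin{proof}
We use induction on $k$, the case $k=0$ being Assumption~\ref{as:ball}. For $k\ge1$, write $t=t_{k-1}$, $w=w_{i,k}$, $\mu=\max\{\sqrt a,\sqrt{1-a}\}$, and
\[
M=t_k+t\theta_k=t(\mu+\sqrt2\,a\eta_k).
\]
Since $\mu\ge1/\sqrt2$, we have $M^2\ge t^2(\mu^2+2a\eta_k)$. By Definition~\ref{def:cover}(i),
\[
\norm w^2\le at^2(1+\gamma_k)^2\le t^2(a+2a\eta_k)\le M^2,
\]
which settles the case $r_{k-1}=0$. Otherwise let $v=r_{k-1}/\norm{r_{k-1}}$. The greedy choice and Definition~\ref{def:cover}(ii) give $\ip vw\ge at(1+\epsilon_k)$, so
\[
\norm{tv-w}^2\le t^2\bigl(1-2a(1+\epsilon_k)+a(1+\gamma_k)^2\bigr)\le t^2(1-a+2a\eta_k)\le M^2.
\]
Thus the ball of radius $M$ around $w$ contains $0$ and $tv$, and hence the segment joining them. The vector $r_{k-1}$ points along $v$ and has length at most $t+D_{k-1}$, so it lies within $D_{k-1}$ of that segment. Therefore $\norm{r_k}=\norm{r_{k-1}-w}\le M+D_{k-1}=t_k+D_k$.
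\end{proof}

We now prove the theorem. Each $\rho(i)$ is uniform, so $\E\tilde g=\bar g$ and $\E\norm{\tilde g-g}^2=\norm{\bar g-g}^2+\E\norm{\tilde g-\bar g}^2$. Lemma~\ref{lem:var} gives the identity in \eqref{eq:exact}, and the inequality follows from $V\ge0$ and $m\le2(m-1)$.

The vector $g-\bar g$ is the average of the final residuals $g_i-\hat g_i$. Each has norm at most $t_m+D_m$ by Lemma~\ref{lem:res}, which gives \eqref{eq:bias}.

Finally, as in the original paper, Definition~\ref{def:cover}(iii) gives $\norm{w_{i,k}-w_{j,k}}^2\le c_k^2\Gamma^2\mathbf1(\tilde b_{i,k}\ne\tilde b_{j,k})$. Substituting $c_k^2=2B^2(1-a)^{k-1}(\log L)/d^2$ yields \eqref{P3}. \qed

\subsection{Proof of Corollary~\ref{cor:growth}}
\label{app:cor}

The hypotheses give $\eta_k\le\frac32(|\gamma_k|+|\epsilon_k|)$ and $\theta_k=\sqrt2\,a\eta_k$. Hence
\[
\sqrt{\Lambda^\star}\le t_m+\frac{5a}2\,S,\qquad S=\sum_kt_{k-1}(|\gamma_k|+|\epsilon_k|),\qquad t_m\le Be^{-R}.
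\]
In general $S\le Bm(\delta_1+\delta_2)$, which gives \eqref{eq:closed}. With bounds at every level, $S\le(\delta_1+\delta_2)\sum_kt_{k-1}\le2B(\delta_1+\delta_2)/a$, which gives \eqref{eq:uniform}. In the last case $S\le B(\delta_1+\delta_2)$. Since $(1-a)e^a\ge e^{-a^2}$ for $0\le a\le\frac12$, and $e^{-ma^2/2}\ge\frac12$,
\[
\sqrt\Lambda=t_m+5aB(\delta_1+\delta_2)\bigl((1-a)e^a\bigr)^{m/2}\ge t_m+\frac{5a}{2}B(\delta_1+\delta_2)\ge\sqrt{\Lambda^\star}.
\]
This proves the last claim. \qed

\subsection{Proof of Theorem~\ref{thm:had}}
\label{app:had}

By induction $\norm{r_k}_\infty\le B2^{-k}$, so $\norm{\bar g-g}_\infty\le B2^{-m}$. Lemma~\ref{lem:var}, applied to coordinate $p$, gives $\E|\tilde g^{(p)}-\bar g^{(p)}|^2\le\DHad^2/4$. Summing over $p$ gives $\E\norm{\tilde g-\bar g}_\infty^2\le d\,\DHad^2/4$. Both claims follow from Jensen's inequality and the triangle inequality. \qed

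\subsection{Proof of Proposition~\ref{prop}}
\label{app:prop}

We use the following theorem of \citet{Wyner}. For fixed $c\in(0,1)$, let $N_d$ be the least size of a set of unit vectors in $\R^d$ such that every unit vector has inner product at least $c$ with one of them. Then $(2/d)\log N_d\to-\log(1-c^2)$ as $d\to\infty$.

Take such a set, add $\pm e_1$, and scale by $\sqrt d$. This gives a block $Q$ with $L\in[N_d,N_d+2]$ rows, which satisfies Definition~\ref{def:cover}(i)--(ii) with $\gamma=0$ and $1+\epsilon=c/\sqrt a$. Let $c\to0$, with $d$ growing fast enough that $a/c^2\to1$. Then $a\to0$, and eventually $Q$ satisfies (ii) with $\epsilon=-\delta/2$. Put $m=2\lceil R_0/a\rceil$, so that $R\to R_0$ and both $t_m$ and $\sqrt\Lambda$ tend to $Be^{-R_0}$. In each part, $\Gamma$ is the largest diameter of a block.

\textbf{(a)} Let $n=m-\lfloor\delta m/2\rfloor$. Use $Q$ for the first $n$ blocks, and zero rows for the others, with $\gamma_k=0$ and $\epsilon_k=-1$. The average of $|\epsilon_k|$ is at most $\delta$, so this is a cover. There are at most $L^n$ possible reconstructions. By comparing volumes, some $x$ with $\norm x\le B$ is at distance at least $BL^{-n/d}$ from all of them. Give $x$ to every client. Then
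\[
\norm{\bar g-g}\ge BL^{-n/d}\longrightarrow Be^{-(1-\delta/2)R_0}\ge Be^{-R_0}(1+\delta R_0/2).
\]

\textbf{(b)} Use $Q$ for every block, and put $s_k=\sqrt a\,t_{k-1}\le B\sqrt a$. If $r_{k-1}=xe_1$ with $x\ne0$, Cauchy--Schwarz shows that the selected word is $\operatorname{sign}(x)s_ke_1$. The new residual stays on this axis and has norm at most $\max\{|x|,s_k\}$.

Choose $\tau\in(0,B\sqrt a)$ different from the finitely many sums $\pm s_1\pm\dots\pm s_k$, $k\le m$. Give $\tau e_1$ to half of the clients and $-\tau e_1$ to the rest. No residual vanishes, all residuals have norm at most $B\sqrt a$, and the two halves select opposite words at every level. Hence
\[
g=\bar g=0,\qquad\Delta_{2,\max}\le aB^2,\qquad V\le4aB^2,\qquad\Dreg=2\sum_ks_k^2=2B^2\bigl(1-(1-a)^m\bigr).
\]
Now \eqref{eq:exact} gives $\E\norm{\tilde g-g}^2\to B^2(1-e^{-2R_0})$.

\textbf{(c)} Multiply the last block of the matrix in (b) by $1+\delta m$. The result is still a cover, with $\gamma_m=\delta m$. Give $\tau e_1$ to every client. Then $\norm{r_{m-1}}\le B\sqrt a$, while the last word has norm $(1+\delta m)\sqrt a\,t_{m-1}$. This tends to infinity because $m\sqrt a\ge2R_0/\sqrt a$ and $t_{m-1}\to Be^{-R_0}$. So $\norm{\bar g-g}=\norm{r_m}\to\infty$. \qed

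\end{document}
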